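# THE EXACT ORDER OF GENERALIZED MOMENT BOUNDS FOR CONVEX LIPSCHITZ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

For every distribution with finite mean on a polyhedron in $R^N$, we determine, up to a constant factor in the number $L$ of cells, the least gap between the Birge–Wets upper bound and Jensen's lower bound that one partition can guarantee for all convex functions with subgradients in a given convex body. No other choice of generalized moments does better in this sense. A bound on the first absolute moment alone yields a gap of order $L^{-2/(N+1)}$, and on $R^N$ this exponent is best possible.

**1. Introduction: The accuracy of moment bounds.** Let $P$ be a probability measure on $\Xi\subset R^N$, and write $Pf=\int f\,dP$. An upper bound on $Pf$ is furnished by the problem: find a probability measure $P'$ on $\Xi$ such that

$$P'v_i=Pv_i,\quad i=1,\dots,m,\qquad\text{and } P'f \text{ is maximized.}\tag{1.1}$$

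Birge and Wets [3, Theorem 3.1] treated the case of convex $f$ and piecewise affine $v_i$. They enclose each cell of a partition of $\Xi$ in a convex set, and bound $Pf$ by the values of $f$ at the extreme points of these sets and the values of its recession function $\operatorname{rc}f$ on their extreme rays. The support may be unbounded, and only a finite mean is needed. Their theorem gives no estimate of the error. Our purpose is to find the exact order of that error when the cells are well chosen.

Throughout, $\Xi$ is a polyhedron defined by at most $k$ inequalities, possibly $R^N$ itself, and $P$ has finite mean. We fix a compact convex set $D$ with nonempty interior and support function $\sigma$. The class $\mathscr F$ consists of the finite convex functions on $R^N$ whose subgradients lie in $D$. Equivalent conditions are $\operatorname{rc}f\le\sigma$ and $\operatorname{dom}f^*\subset D$.

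A *generalized simplex* is a set $C=\operatorname{co}\{e^j\}+\operatorname{pos}\{r^j\}$ for which the vectors $(e^j,1)$ and $(r^j,0)$ are linearly independent. Its points have unique coordinates $\lambda_j(\xi)$, $\mu_j(\xi)$. By [3, (2.6)], the affine function

$$\hat f_C(\xi):=\sum\lambda_j(\xi)f(e^j)+\sum\mu_j(\xi)\operatorname{rc}f(r^j)$$

majorizes $f$ on $C$. A *scheme of size $L$* is a Borel partition $\Xi_1,\dots,\Xi_L$ of $\Xi$, together with generalized simplices $C_l$ such that $\Xi_l\subset C_l\subset\Xi$. As in [3], the $C_l$ may overlap. Let $\bar\xi^l$ be the conditional mean on $\Xi_l$. Omitting null cells, we have

$$J(f):=\sum_lP(\Xi_l)f(\bar\xi^l)\ \le\ Pf\ \le\ U(f):=\sum_lP(\Xi_l)\hat f_{C_l}(\bar\xi^l).\tag{1.2}$$

Here $J$ is Jensen's bound, and $U$ is the bound of [3, Theorem 3.1] when the constraints prescribe the probability and the mean of each cell. Put

$$\Gamma_L(P):=\inf\ \sup_{f\in\mathscr F}\,[U(f)-J(f)],$$

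the infimum being over the schemes of size at most $L$.

We compare $\Gamma_L$ with a quantity that involves no partitions. For a finite convex $\psi$, let $\partial_t\psi(x)$ be its $t$-subdifferential at $x$. For $v>0$ and $M\ge1$, define

$$\eta_\psi(x;v):=\inf\{t\ge0:\operatorname{vol}\partial_t\psi(x)\ge v\},\qquad
\Lambda_M(P):=\inf_{\psi\in\mathscr F}\int\eta_\psi\Big(\xi;\frac{\operatorname{vol}D}{M}\Big)P(d\xi).\tag{1.3}$$

The main result, Theorem 3.3, is that

$$\Lambda_{\gamma L}(P)\le\Gamma_L(P)\quad\text{and}\quad\Gamma_{\gamma L}(P)\le\Lambda_L(P)$$

for all such $P$ and $D$ and all $L\ge1$, where $\gamma$ depends only on $N$ and $k$. In § 2 we show that $\Lambda$ also limits the accuracy with which any other generalized moments can bracket $Pf$. In § 4 we find the worst case under moment conditions. The order is $L^{-2/(N+1)}$ when only $\int|\xi|\,dP$ is bounded. It improves to $L^{-2/N}$ when the moment carries a logarithmic factor with exponent greater than $1/N$.

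The bound $U$ descends from those of Madansky [14] and of Gassmann and Ziemba [8]. Frauendorfer [7] and Edirisinghe and Ziemba [6] extended this family of bounds, and Maggioni and Spinelli [15] survey its present state. The closest error estimates known to us come from quadrature and quantization. For Lebesgue measure on a cube, the order $L^{-2/N}$ for convex integrands is due to Katscher, Novak and Petras [12]; Bonito et al. [4] have recently studied the related recovery problem. The dual quantization of Pagès and Wilbertz [17] gives upper bounds of that order for bounded support and integrands with Lipschitz gradient. Lemaire, Montes and Pagès [13] obtain second order estimates for convex Lipschitz functions of one variable. For general $P$ and nonsmooth $f$, quantization in the Wasserstein distance gives $L^{-1/N}$ if a moment of order greater than one is finite [10]. The results below require no density, no smoothness and no moment beyond the first.

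**2. Arbitrary constraints.** We begin with some properties of (1.3); see [19] for the convex analysis. For a finite convex $\varphi$ put

$$G_\varphi(x,p):=\varphi(x)+\varphi^*(p)-p\cdot x\ge0,\qquad\text{so that}\quad\partial_t\varphi(x)=\{p:G_\varphi(x,p)\le t\}.$$

The function $G_\varphi$ is convex in each variable, and the sets $\partial_t\varphi(x)$ are compact and convex. For $q\in\partial\varphi(x)$ and $s\ge1$, convexity gives

$$\partial_{st}\varphi(x)-q\subset s\,(\partial_t\varphi(x)-q).\tag{2.1}$$

For finite convex $\psi$ and $\chi$ we also have

$$\partial_t\psi(x)+\partial\chi(x)\subset\partial_t(\psi+\chi)(x).\tag{2.2}$$

The volume of $\partial_t\varphi(x)$ is right continuous in $t$, and by (2.1) it is continuous for $t>0$. At $t=\eta_\varphi(x;v)<\infty$ it is therefore at least $v$, with equality if $t>0$.

If $\operatorname{dom}\varphi^*$ is bounded, the functions $G_\varphi(\cdot,p)$, $p\in\operatorname{dom}\varphi^*$, have a common Lipschitz constant. Hence $\eta_\varphi(\cdot;v)$ is either Lipschitz or identically $+\infty$. The choice $\psi=\sigma$ shows that $\Lambda_M$ is finite, and (2.1) gives

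$$\Lambda_{s^NM}(P)\le s^{-1}\Lambda_M(P),\qquad s\ge1.\tag{2.3}$$

LEMMA 2.1. *For every probability measure $\nu$ on $R^N$ there is $\chi\in\mathscr F$ such that $\operatorname{vol}\partial\chi(B)\ge\nu(B)\operatorname{vol}D$ for all compact $B$.*

PROOF. By Brenier's theorem in the form due to McCann [16], every absolutely continuous probability measure on $R^N$ is carried to $\nu$ by the gradient of some convex function. Let $V$ be such a function for the uniform distribution on $D$, and put $\chi(x)=\sup_{p\in D}[p\cdot x-V(p)]$. Then $\chi\in\mathscr F$, and $p\in\partial\chi(\nabla V(p))$ for almost every $p\in D$. ∎

By an *$L$-point rule* we mean a functional

$$\Phi(f)=\sum_j\lambda_jf(e^j)+\sum_i\mu_i\operatorname{rc}f(r^i),\qquad\lambda_j>0,\quad\sum_j\lambda_j=1,\quad\mu_i\ge0,$$

with at most $L$ points and any finite number of rays. Suppose that $|\Phi(f)-Pf|\le\varepsilon$ on $\mathscr F$. We shall bound $\Lambda_{2L}$ in terms of $\varepsilon$.

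Let $\Phi_0(f)$ be the first sum, and let $s=\sum\mu_i\sigma(r^i)$. For $f\in\mathscr F$, the functions $\max(f,\sigma-n)$ belong to $\mathscr F$, have recession function $\sigma$, and decrease to $f$ as $n\to\infty$. This gives the first of the inequalities

$$\Phi_0(f)-Pf\le\varepsilon-s,\qquad Pf-\Phi_0(f)\le\varepsilon+s.\tag{2.4}$$

The second follows from $\operatorname{rc}f\le\sigma$.

The next step is a form of the duality for barycentric transport costs of Gozlan, Roberto, Samson and Tetali [9]. Let $\theta=(\theta_j)$ range over the weak\* compact convex set of nonnegative functions in $L^\infty(P)$ with $\sum\theta_j=1$. For $q_j\in D$ and $\alpha_j\in R$, consider

$$\sum_j\Big[\lambda_j(q_j\cdot e^j-\alpha_j)-\int\theta_j(\xi)(q_j\cdot\xi-\alpha_j)P(d\xi)\Big].\tag{2.5}$$

Apply (2.4) to $f(\xi)=\max_j(q_j\cdot\xi-\alpha_j)$. It shows that the minimum of (2.5) over $\theta$ is at most $\varepsilon-s$. The expression is affine and continuous in $\theta$ and in $(q,\alpha)$ separately. By the minimax theorem [20], a single $\theta$ therefore makes (2.5) at most $\varepsilon-s$ for all $(q,\alpha)$.

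Since $\alpha$ is free, $P\theta_j=\lambda_j$. Put $b^j=\lambda_j^{-1}\int\xi\,\theta_j\,dP$. Maximization over $q$ gives $\sum\lambda_j\sigma(e^j-b^j)\le\varepsilon-s$. As $f(e^j)-f(b^j)\le\sigma(e^j-b^j)$, the second inequality of (2.4) yields

$$Pf-\sum\lambda_jf(b^j)\le2\varepsilon\qquad\text{for all }f\in\mathscr F.\tag{2.6}$$

Apply Lemma 2.1 to the uniform distribution on the set $\{b^j\}$. We obtain $\psi\in\mathscr F$ with $\operatorname{vol}\partial\psi(b^j)\ge\operatorname{vol}D/L$ for every $j$. Let $\bar q_j$ be the centroid of $\partial\psi(b^j)$. For $q\in\partial\psi(b^j)$,

$$G_\psi(\xi,q)=\psi(\xi)-\psi(b^j)-q\cdot(\xi-b^j).$$

This is nonnegative and affine in $q$. By Markov's inequality it is at most $2G_\psi(\xi,\bar q_j)$ on at least half the volume of $\partial\psi(b^j)$. Hence $\eta_\psi(\xi;\operatorname{vol}D/(2L))\le2G_\psi(\xi,\bar q_j)$ for all $\xi$ and $j$. Multiply by $\theta_j$, integrate and sum. The linear terms vanish, and (2.6) gives

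$$\Lambda_{2L}(P)\le2\Big[P\psi-\sum\lambda_j\psi(b^j)\Big]\le4\varepsilon.$$

This proves the following theorem.

THEOREM 2.2. *If $P$ has finite mean, every $L$-point rule satisfies*

$$\sup_{f\in\mathscr F}|\Phi(f)-Pf|\ge\tfrac14\Lambda_{2L}(P).$$

*In particular, every scheme of size at most $L$ satisfies*

$$\sup_{f\in\mathscr F}[Pf-J(f)]\ge\tfrac14\Lambda_{2L}(P),\qquad\sup_{f\in\mathscr F}[U(f)-Pf]\ge\tfrac14\Lambda_{2(N+1)L}(P).$$

COROLLARY 2.3. *Let $v_1,\dots,v_m$ be arbitrary $P$-integrable functions. Let $z^+(f)$ and $z^-(f)$ be the supremum and infimum of $P'f$ over the measures with finite mean that satisfy the constraints of (1.1). Then*

$$\sup_{f\in\mathscr F}[z^+(f)-z^-(f)]\ge\tfrac14\Lambda_{2m+2}(P).$$

PROOF. By Richter's theorem [18], some probability measure with at most $m+1$ atoms satisfies the constraints. So does $P$. Apply Theorem 2.2 to the atomic measure. ∎

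**3. Piecewise affine constraints.** We now construct schemes that attain the order of Theorem 2.2. In this section $c$ denotes positive constants that depend only on $N$.

Fix $M\ge1$ and put $v=\operatorname{vol}D/M$. Let $\varphi$ be finite and convex, with $\operatorname{dom}\varphi^*\subset2D$ and with $\eta:=\eta_\varphi(\cdot;v)$ finite. Write $G=G_\varphi$. For $q,w\in\operatorname{dom}\varphi^*$ and all $x,a$,

$$G(x,q)-G(x,w)=G(a,q)-G(a,w)-(x-a)\cdot(q-w).\tag{3.1}$$

The first lemma covers the graph of $\eta$ by $O(M)$ polytopes. Its packing argument is adapted from the theory of economical cap coverings and Macbeath regions; see Bárány and Larman [2] and Arya, da Fonseca and Mount [1]. We pack in the space of slopes, so that the count does not depend on the size of the region covered.

LEMMA 3.1. *There is $\delta=\delta(N)>0$ with the following property. Let $X\subset R^N$ be compact, with $\eta>0$ on $X$. Then there are at most $cM$ polytopes $T_i\subset R^N\times(0,\infty)$, each with at most $2^{N+1}$ vertices, together with points $a_i,p_i$ and ellipsoids $E_i$ centered at $0$, such that:*

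(a) *every point $(x,\eta(x))$, $x\in X$, lies in some $T_i$;*

(b) *$N^{-N}v\le\operatorname{vol}E_i\le v$ and $p_i+E_i\subset2D$, and no point lies in $p_i+\frac12E_i$ for more than $c$ indices $i$;*

(c) *with $\|\zeta\|_i:=\max_{e\in E_i}e\cdot\zeta$, every $(z,t)\in T_i$ satisfies*

$$\|z-a_i\|_i\le7t,\tag{3.2}$$

$$G(z+\zeta,p_i)\le15t\quad\text{if }\|\zeta\|_i\le\delta t,\tag{3.3}$$

$$G(z,q)\le24t\quad\text{if }q\in p_i+E_i.\tag{3.4}$$

PROOF. For $x\in X$, the set $A_x=\partial_{\eta(x)}\varphi(x)\subset2D$ has volume $v$. John's theorem [11] gives a point $p_x$ and a centered ellipsoid $E_x$ with

$$p_x+E_x\subset A_x\subset p_x+NE_x.$$

Thus $N^{-N}v\le\operatorname{vol}E_x\le v$. Call $p_x+\frac12E_x$ the *core* of $x$.

The function $\eta$ is bounded away from zero on $X$. Among the points of $X$ not yet removed, choose a point $a$ at which $\eta$ is at most twice its infimum over those points. Remove all remaining points whose cores meet the core of $a$, and call them the *group* of $a$. Repeat. The chosen points have disjoint cores in $2D$, so $X$ is exhausted after at most $(4N)^NM$ steps.

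Fix a chosen point $a$. Write $p=p_a$ and $E=E_a$, and let $\|\cdot\|$ be the support function of $E$. Let $x$ be in the group of $a$, let $t=\eta(x)\ge\eta(a)/2$, and let $w$ belong to both cores. For $e\in\frac12E$ we have $w+e\in A_a$, so (3.1) gives

$$(x-a)\cdot e\le G(a,w+e)+G(x,w)\le3t.$$

Thus $\|x-a\|\le6t$. If $q\in p+E$, then $q-w\in\frac32E$, and (3.1) gives

$$G(x,q)\le t+2t+9t=12t.\tag{3.5}$$

By (3.5) and (2.1), $p+E$ lies in a translate of $12NE_x$. By symmetry, $E\subset12NE_x$. In coordinates where $E$ is the unit ball, the semiaxes of $E_x$ are therefore at least $1/(12N)$, and their product is at most $N^N$. Hence

$$E_x\subset\kappa E,\qquad\kappa:=N^N(12N)^{N-1}.$$

Put $\delta=1/(4N\kappa)$ and let $\|\zeta\|\le2\delta t$. Then $(q-q')\cdot\zeta\le t$ for all $q,q'\in A_x$. Take $q_0\in\partial\varphi(x)$. If $G(x,q)=st$ with $s\ge1$, then (2.1) gives $(q-q_0)\cdot\zeta\le st$. Consequently

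$$\varphi(x+\zeta)-\varphi(x)-q_0\cdot\zeta=\sup_q\,[(q-q_0)\cdot\zeta-G(x,q)]\le t.$$

Together with (3.5), this gives

$$G(x+\zeta,p)\le G(x,p)+t+(q_0-w)\cdot\zeta+(w-p)\cdot\zeta\le15t.\tag{3.6}$$

The vectors $y(x)=(x-a)/\eta(x)$ of the group satisfy $\|y(x)\|\le6$. Cover this ball by at most $c$ parallelepipeds $Y$ of $\|\cdot\|$-diameter at most $\delta$. For each $Y$ that contains some $y(x)$, let $t_-$ and $t_+$ be the infimum and supremum of $\eta(x)$ over the members of the group with $y(x)\in Y$. Set

$$T=\{(a+ty,t):y\in Y,\ t_-\le t\le t_+\}.$$

This is a slice of a cone over $Y$, so it is a polytope with at most $2^{N+1}$ vertices. Attach the data $a,p,E$ to it. The resulting family satisfies (a), (b) and (3.2).

Fix $y\in Y$ and $\|y'\|\le\delta$. If $x$ is in the group, $y(x)\in Y$ and $t=\eta(x)$, then $a+t(y+y')$ is within $2\delta t$ of $x$. By (3.6), the continuous convex function

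$$t\mapsto G(a+t(y+y'),p)-15t$$

is nonpositive at all these values of $t$, and hence on $[t_-,t_+]$. This is (3.3). Finally, for $(z,t)\in T$ and $q\in p+E$, (3.1) gives

$$G(z,q)\le G(z,p)+G(a,q)+\|z-a\|\le15t+2t+7t.\quad∎$$

We record a consequence of (3.3). Let $(z,t)\in T_i$, $s\ge0$ and $q\in\partial_{st}\varphi(z)$. For $\|\zeta\|_i\le\delta t$,

$$(q-p_i)\cdot\zeta\le G(z+\zeta,p_i)-G(z,p_i)+st\le(15+s)t.$$

Therefore

$$\partial_{st}\varphi(z)\subset p_i+\delta^{-1}(15+s)E_i.\tag{3.7}$$

The polytopes were built from the one function $\varphi$. The next lemma shows that they also control every $f\in\mathscr F$. Let $B_i$ be the projection of $T_i$ on $R^N$, and let $d_i(f)$ be the diameter of $\partial f(B_i)$ in the norm whose unit ball is $E_i$. For Euclidean balls of a fixed radius, estimates of such diameters are given by Carlier, Delalande and Mérigot [5]. Here both the shapes and the scales vary with $i$.

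LEMMA 3.2. *For every $f\in\mathscr F$, $\ \sum_id_i(f)\le cM$.*

PROOF. The map $\partial f$ is upper semicontinuous with nonempty compact convex values, so $\partial f(B_i)$ is compact and connected. On this set, the distance from an endpoint of a diameter takes every value in $[0,d_i(f)]$. The set therefore contains $\lfloor d_i(f)\rfloor+1$ points at mutual distances at least $1$. It follows that

$$W_i:=\partial f(B_i)+p_i+\tfrac12E_i\subset3D$$

has volume at least $(2N)^{-N}v\,d_i(f)$. It suffices to prove that no point belongs to more than $c$ of the $W_i$.

Fix $w$, and consider only the indices $i$ with $w\in W_i$. Write

$$w=g_i+q_i,\qquad g_i\in\partial f(z_i),\quad(z_i,t_i)\in T_i,\quad q_i\in p_i+\tfrac12E_i.$$

Choose $j$ among these indices with $t_j$ largest. Since $q_i-q_j=g_j-g_i$, the monotonicity of $\partial f$ gives $(z_j-z_i)\cdot(q_i-q_j)\ge0$. By (3.1) and (3.4),

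$$G(z_j,q_i)\le G(z_j,q_j)+G(z_i,q_i)\le48t_j.$$

For $e\in\frac12E_i$, both points $q_i\pm e$ lie in $p_i+E_i$. Apply (3.1) with $(x,a,q,w)$ replaced by $(z_j,z_i,q_i\pm e,q_i)$, and add the two identities. The linear terms cancel, and

$$G(z_j,q_i+e)+G(z_j,q_i-e)\le2G(z_j,q_i)+G(z_i,q_i+e)+G(z_i,q_i-e)\le144t_j.$$

By (3.7), $q_i+\frac12E_i\subset p_j+159\delta^{-1}E_j$. By symmetry $\frac12E_i\subset159\delta^{-1}E_j$, and hence

$$p_i+\tfrac12E_i\subset q_i+E_i\subset p_j+318\delta^{-1}E_j.$$

The last set has volume at most $cv$. By Lemma 3.1(b), it contains $p_i+\frac12E_i$ for at most $c$ indices. ∎

It remains to choose $\varphi$ so that no $B_i$ carries too much weight. Take any $\psi\in\mathscr F$ for which

$$I:=\int\eta_\psi(\xi;v)P(d\xi)<\infty.$$

If $I>0$, let $\chi$ be given by Lemma 2.1 for the measure $\nu(d\xi)=I^{-1}\eta_\psi(\xi;v)P(d\xi)$. If $I=0$, let $\chi=\sigma$. Put $\varphi=\psi+\chi$. By (2.2), $\eta\le\eta_\psi(\cdot;v)<\infty$.

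The conjugate $\varphi^*$ is the infimal convolution of $\psi^*$ and $\chi^*$, and the infimum is attained [19, Theorem 16.4]. In particular $\operatorname{dom}\varphi^*\subset2D$.

Let $Z=\{\eta=0\}$. The subdifferentials of $\varphi$ at the points of $Z$ have volume at least $v$ and meet pairwise in null sets. Thus $Z$ has at most $2^NM$ points. For large $R$, apply Lemma 3.1 to

$$X=\{x:|x|_\infty\le R,\ |x-z|_\infty\ge1/R\text{ for all }z\in Z\}.$$

Write $p_i=p'+p''$ with $\varphi^*(p_i)=\psi^*(p')+\chi^*(p'')$. Then $G(\cdot,p_i)=G_\psi(\cdot,p')+G_\chi(\cdot,p'')$, so (3.3) holds also for $G_\chi(\cdot,p'')$. The argument for (3.7), with $s=0$, gives $\partial\chi(B_i)\subset p''+15\delta^{-1}E_i$. The choice of $\chi$ now yields

$$\int_{B_i}\eta_\psi(\xi;v)P(d\xi)\le cI/M.\tag{3.8}$$

We can now define the scheme. Consider any set of vertices $(z^j,t^j)$ of $T_i\cap(\Xi\times R)$ whose projections $z^j$ are affinely independent. It determines a simplex $C=\operatorname{co}\{z^j\}\subset B_i\cap\Xi$ and an affine function $\tau_{i,C}$ on $C$ with $\tau_{i,C}(z^j)=t^j$. For each $i$, the number of these simplices is bounded in terms of $N$ and $k$.

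Let $\xi\in X\cap\Xi$. For some $i$, the point $(\xi,\eta(\xi))$ is a convex combination of the vertices of $T_i\cap(\Xi\times R)$. Minimize $\sum\lambda_jt^j$ over all convex combinations of these vertices with $\sum\lambda_jz^j=\xi$. A basic optimal solution gives a pair $(i,C)$ with $\xi\in C$ and $\tau_{i,C}(\xi)\le\eta(\xi)$.

Assign $\xi$ to the pair $(i,C)$ with $\xi\in C$ for which $\tau_{i,C}(\xi)$ is least, breaking ties in a fixed order. This partitions $X\cap\Xi$ into cells $\Xi_{i,C}\subset C$, and

$$\tau_{i,C}\le\eta_\psi(\cdot;v)\quad\text{on }\Xi_{i,C}.\tag{3.9}$$

Each point of $Z\cap\Xi$ is made a cell, and is its own simplex. For the remainder $\Xi\setminus(X\cup Z)$, use a fixed cover of $\Xi$ by generalized simplices contained in $\Xi$. Such a cover, with size bounded in terms of $N$ and $k$, is obtained by intersecting $\Xi$ with the orthants and applying Carathéodory's theorem. The whole scheme has size at most $\gamma_0M$, where $\gamma_0=\gamma_0(N,k)$.

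To estimate its gap, note that for any affine $\ell\le f$, the contribution of a cell $\Xi_l$ to $U(f)-J(f)$ is at most

$$\int_{\Xi_l}(\hat f_{C_l}-\ell)\,dP.\tag{3.10}$$

Let $(z_0,t_0)$ be a point of $T_i$ with least last coordinate. Let $\ell_i$ support $f$ at $z_0$, with slope $g_0$. For $(z,t)\in T_i$ and $g\in\partial f(z)$, (3.2) gives

$$f(z)-\ell_i(z)\le(g-g_0)\cdot(z-z_0)\le d_i(f)\|z-z_0\|_i\le14\,d_i(f)\,t.$$

Applying this at the vertices, we get $\hat f_C-\ell_i\le14\,d_i(f)\,\tau_{i,C}$ on $C$. By (3.8)–(3.10) and Lemma 3.2, the cells $\Xi_{i,C}$ together contribute at most

$$14\sum_id_i(f)\int_{B_i}\eta_\psi(\xi;v)P(d\xi)\le cI.$$

The singletons contribute nothing. On the remaining cells let $\ell$ support $f$ at $0$. Then $(f-\ell)(e)\le|e|\operatorname{diam}D$ and $\operatorname{rc}(f-\ell)(r)\le|r|\operatorname{diam}D$. The integrand in (3.10) is thus bounded by a multiple of $1+|\xi|$ that depends neither on $f$ nor on $R$. The remainder decreases to the empty set as $R\to\infty$, so its contribution tends to zero uniformly on $\mathscr F$.

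Taking the infimum over $\psi$, we obtain $\Gamma_{\gamma_0M}\le c\Lambda_M$. Theorem 2.2 gives $\Lambda_{2L}\le4\Gamma_L$. By (2.3), the factors $c$ and $4$ can be absorbed into the indices, and we arrive at the main result.

THEOREM 3.3. *There is a constant $\gamma=\gamma(N,k)$ with the following property. Suppose that $\Xi\subset R^N$ is a polyhedron defined by at most $k$ inequalities, $P$ is a probability measure on $\Xi$ with finite mean, and $D$ is compact and convex with nonempty interior. Then for every $L\ge1$,*

$$\Lambda_{\gamma L}(P)\le\Gamma_L(P)\qquad\text{and}\qquad\Gamma_{\gamma L}(P)\le\Lambda_L(P).$$

COROLLARY 3.4. *Under the same hypotheses, suppose that some $L$-point rule has error at most $\varepsilon$ on $\mathscr F$. Then $\Gamma_{\gamma'L}(P)\le\varepsilon$, where $\gamma'=2\cdot4^N\gamma$.*

PROOF. Theorem 3.3, (2.3) and Theorem 2.2 give $\Gamma_{\gamma'L}\le\Lambda_{2\cdot4^NL}\le\frac14\Lambda_{2L}\le\varepsilon$. ∎

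Thus, for each individual distribution, the guaranteed bracket (1.2) costs only a constant factor more points than an estimate of the same accuracy whose error may have either sign. The constants we obtain grow rapidly with $N$. We make no claim about the cost of finding the partition.

**4. Examples.** Any trial function $\psi$ in (1.3) now gives an error estimate. In this section $D$ is the Euclidean unit ball, so $\mathscr F$ is the class of convex functions with Lipschitz constant at most $1$. Write $u=u(\xi)=\log(1+|\xi|)$. For $\beta\ge0$, let $\mathscr P_\beta$ be the class of probability measures on $\Xi$ with

$$\int|\xi|(1+u)^\beta P(d\xi)\le1.$$

We shall show that the worst gap over this class has the order

$$\rho_\beta(L):=\begin{cases}L^{-2(1+\beta)/(N+1)}&\text{if }0\le\beta<1/N,\\ L^{-2/N}(\log L)^{1/N}&\text{if }\beta=1/N,\\ L^{-2/N}&\text{if }\beta>1/N\end{cases}$$

when $\Xi=R^N$, and at most this order for other polyhedra. Constants $c$ may now depend on $N$, $k$ and $\beta$.

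One family of radial functions serves for both estimates. Given $K\ge1$, put

$$H=\int_0^{K+1}(1+u)^{-\beta N}du,\qquad b(u)=H^{-1}(1+u)^{-\beta N}\quad\text{for }0\le u\le K+1,$$

and $b(u)=0$ for $u>K+1$. On any subinterval of $[0,K+1]$ of length at most one, $b$ varies by a factor of at most $2^{\beta N}$. Define

$$g(0)=0,\quad g'(r)=\int_0^{\log(1+r)}b(u)\,du,\qquad h(r)=\tfrac12(r+g(r)),\qquad\psi(x)=h(|x|).$$

Then $\frac12\le h'\le1$ and $\psi\in\mathscr F$. The function $g''(r)=b(\log(1+r))/(1+r)$ is nonincreasing.

For the upper estimate, let $x=r\omega$ with $r\ge0$ and $|\omega|=1$, and let $0<\varepsilon\le1$. We claim that

$$\operatorname{vol}\partial_{\varepsilon(1+r)}\psi(x)\ge c^{-1}\varepsilon^{(N+1)/2},\tag{4.1}$$

$$\operatorname{vol}\partial_{\varepsilon(1+r)}\psi(x)\ge c^{-1}\varepsilon^{N/2}b(u)^{1/2}\quad\text{if }u\le K.\tag{4.2}$$

The $\varepsilon(1+r)$-subdifferential of $\frac12|\cdot|$ at $x$ contains the cap $\{p:|p|\le\frac12,\ p\cdot\omega\ge\frac12(1-\varepsilon)\}$. With (2.2), this proves (4.1). It also proves (4.2) when $\varepsilon\ge b(u)$.

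Suppose then that $u\le K$ and $s:=(\varepsilon/b(u))^{1/2}<1$. Let $r\le r'\le r+s(1+r)$, and let $\omega'$ be a unit vector with $|\omega'-\omega|\le\varepsilon^{1/2}$. The vector $p=h'(r')\omega'$ is a subgradient of $\psi$ at $r'\omega'$, so

$$G_\psi(x,p)=[h(r)-h(r')-h'(r')(r-r')]+h'(r')\,r\,(1-\omega\cdot\omega')\le\tfrac14\varepsilon(1+r)+\tfrac12\varepsilon r.$$

The numbers $h'(r')$ fill a subinterval of $[\frac12,1]$ of length

$$\tfrac12\int_u^{u+\log(1+s)}b\ \ge\ c^{-1}(\varepsilon b(u))^{1/2}.$$

The directions $\omega'$ have spherical measure at least $c^{-1}\varepsilon^{(N-1)/2}$, counting measure being used when $N=1$. This proves (4.2).

Let $M$ be large and take $K=M^{2/(N+1)}$. By (4.1), $\eta_\psi(x;\operatorname{vol}D/M)\le c(1+r)/K$ for all $x$. For $u\le K$ we also have the bound $c(1+r)M^{-2/N}b(u)^{-1/N}$: it follows from (4.2) whenever it is smaller than the first bound. For $u>K$, the inequality $H\ge K(3K)^{-\beta N}$ gives

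$$K^{-1}\le(1+u)^\beta K^{-1-\beta}\le3^\beta(1+u)^\beta H^{1/N}M^{-2/N}.$$

In both cases,

$$\eta_\psi(x;\operatorname{vol}D/M)\le c(1+r)(1+u)^\beta H^{1/N}M^{-2/N}.$$

Integrating, and evaluating $H$, we find

$$\Lambda_M(P)\le c\rho_\beta(M)\qquad\text{for all }P\in\mathscr P_\beta.\tag{4.3}$$

For the lower estimate, let $\Xi=R^N$ and $L\ge2$. Take $K=L^{2/(N+1)}$ if $\beta<1/N$, take $K=L^{1/(N+1)}$ if $\beta=1/N$, and take $K=1$ otherwise. In each case,

$$b(K+1)\ge c^{-1}L^{-2/(N+1)},\qquad H^{1/N}L^{-2/N}\ge c^{-1}\rho_\beta(L).\tag{4.4}$$

On $\Omega=\{x:1\le u(x)\le K+1\}$, let $\pi$ be the product of $b(u)\,du$ and the uniform distribution of the direction. Then $c^{-1}\le\pi(\Omega)\le1$. Define

$$P(d\xi)=\frac{\pi(d\xi)}{(1+|\xi|)(1+u)^\beta}\quad\text{on }\Omega,\tag{4.5}$$

and put the remaining mass at $0$. Then $P\in\mathscr P_\beta$. For a small constant $\alpha>0$, set

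$$\varepsilon(u)=\alpha L^{-2/N}b(u)^{-1/N},\qquad t(x)=\varepsilon(u)(1+|x|).$$

The function $t$ increases with $|x|$. By (4.4), we may assume that $\varepsilon(u)\le b(u)/64$ on $\Omega$.

Let $\ell\le\psi$ be affine, and suppose that the compact set $S_\ell=\{x\in\Omega:\psi(x)-\ell(x)\le t(x)\}$ is nonempty. Let $x=r\omega$ be a point of $S_\ell$ with largest norm, and let $y=r'\omega'$ be any point of $S_\ell$. Write $\varepsilon$ and $b$ for the values at $u(x)$. We have

$$\psi(x)+\psi(y)-2\psi\big(\tfrac12(x+y)\big)\le2\varepsilon(1+r).$$

Since $g$ is nondecreasing, it follows that

$$[r+r'-|x+y|]+\big[g(r)+g(r')-2g\big(\tfrac12(r+r')\big)\big]\le4\varepsilon(1+r).$$

Both brackets are nonnegative. The second is at least $b(r-r')^2/(4(1+r))$. Hence

$$r-r'\le4(\varepsilon/b)^{1/2}(1+r)\le\tfrac12(1+r),\qquad u(x)-u(y)\le8(\varepsilon/b)^{1/2}\le1.$$

Because $r'\ge1$, we also have $r'\ge(1+r)/4$. The first bracket equals

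$$\frac{rr'|\omega-\omega'|^2}{r+r'+|x+y|}\ \ge\ \frac{(1+r)|\omega-\omega'|^2}{16},$$

so $|\omega-\omega'|\le8\varepsilon^{1/2}$. These two restrictions on $y$ give

$$\pi(S_\ell)\le c\,b\,(\varepsilon/b)^{1/2}\varepsilon^{(N-1)/2}=c\,\alpha^{N/2}/L.$$

Fix $\alpha$, depending only on $N$ and $\beta$, so that this is at most $\pi(\Omega)/(2L)$.

Given a scheme of size at most $L$, let $\ell_l$ support $\psi$ at $\bar\xi^l$. The sets $S_{\ell_l}$ cover at most half the mass of $\pi$, and $t\,dP=\alpha H^{1/N}L^{-2/N}d\pi$ on $\Omega$. Therefore

$$P\psi-J(\psi)=\sum_l\int_{\Xi_l}(\psi-\ell_l)\,dP\ge\tfrac12\pi(\Omega)\,\alpha H^{1/N}L^{-2/N}\ge c^{-1}\rho_\beta(L).$$

Together with (4.3) and Theorem 3.3, this establishes the following result.

THEOREM 4.1. *Let $D$ be the unit ball, let $\Xi$ be a polyhedron defined by at most $k$ inequalities, and let $\beta\ge0$. There are constants $c$ and $L_0$, depending only on $N$, $k$ and $\beta$, such that for $L\ge L_0$,*

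$$\sup_{P\in\mathscr P_\beta}\Gamma_L(P)\le c\rho_\beta(L).$$

*If $\Xi=R^N$, this supremum is also at least $c^{-1}\rho_\beta(L)$.*

By Corollary 3.4, the lower estimate holds for the best $L$-point rules as well. The case $\beta=0$ imposes on $P$ only the integrability already needed in [3].

COROLLARY 4.2. *Let $P$ have finite mean $\bar\xi$ on a polyhedron $\Xi\subset R^N$ defined by at most $k$ inequalities. For every $L\ge L_0(N,k)$ there is a scheme of size at most $L$ such that, for all convex Lipschitz functions $f$ on $R^N$,*

$$U(f)-J(f)\le c(N,k)\operatorname{Lip}(f)\,L^{-2/(N+1)}\int|\xi-\bar\xi|\,P(d\xi).\tag{4.6}$$

*For $\Xi=R^N$, no larger exponent is valid with a constant independent of $P$.*

PROOF. If $P$ is a point mass, make that point a cell. Otherwise translate and rescale so that $\bar\xi=0$ and $\int|\xi|\,dP=1$, and apply Theorem 4.1 with $\beta=0$. The last assertion follows because $\int|\xi-\bar\xi|\,dP\le2$ on $\mathscr P_0$. ∎

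No estimate like (4.6) can be obtained from the Wasserstein distance. Take (4.5) with $\beta=0$, fix $L$, and let $K\to\infty$. A given point is within $|\xi|/2$ of $\xi$ only when $u(\xi)$ lies in an interval of length at most $\log3$. The Wasserstein distance from $P$ to the measures with $L$ atoms therefore stays above an absolute positive constant.

**5. Applications to recourse problems.** Consider the stochastic program

$$z^*=\inf_{x\in\mathscr X}\ f_0(x)+\int Q(x,\xi)P(d\xi),\qquad Q(x,\xi)=\min\{q\cdot y:Wy=\xi-Tx,\ y\ge0\}.\tag{5.1}$$

Assume that $z^*$ is finite and that $Q$ is finite on $\mathscr X\times\Xi$. Let $\Pi$ be a finite set of dual feasible vectors that meets every minimal face of $\{\pi:W^{\mathsf T}\pi\le q\}$. By linear programming duality,

$$Q(x,\xi)=\max_{\pi\in\Pi}\pi\cdot(\xi-Tx)\quad\text{on }\mathscr X\times\Xi.\tag{5.2}$$

Let $z_J$ and $z_U$ be the optimal values obtained when the integral in (5.1) is replaced by $J(Q(x,\cdot))$ and by $U(Q(x,\cdot))$. The latter problem involves at most $(N+1)L$ second stage programs. A ray $r$ gives the program with right-hand side $r$.

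COROLLARY 5.1. *Let $P$, $\Xi$ and $L$ be as in Corollary 4.2. There is one scheme of size at most $L$ such that every problem (5.1) satisfying the finiteness assumptions above has*

$$z_J\le z^*\le z_U\le z_J+\Delta,\qquad\Delta:=c(N,k)\max_{\pi\in\Pi}|\pi|\ L^{-2/(N+1)}\int|\xi-\bar\xi|\,P(d\xi).$$

*Any minimizer of either approximating problem is $\Delta$-optimal for (5.1).*

PROOF. The right side of (5.2) is convex on $R^N$, with Lipschitz constant at most $\max_\Pi|\pi|$. A scheme uses only points of $\Xi$ and recession directions of $\Xi$, where this function and $Q(x,\cdot)$ give the same values. Hence (1.2) and (4.6) hold for $Q(x,\cdot)$, for all $x\in\mathscr X$ at once. Add $f_0(x)$ and minimize. ∎

The scheme does not depend on $x$, $f_0$, $q$, $W$ or $T$, so it need not be revised during the optimization. As an illustration, the first example of [3, § 5] has $\Xi=R_+^2$ and

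$$Q(0,\xi)=\max(10\xi_1-5\xi_2,\ 10\xi_2-5\xi_1).$$

For the exponential distribution used there, Theorem 4.1 gives, after rescaling, schemes with gap $O(L^{-1})$. For any other distribution on the quadrant with the same means, whatever its dependence structure or its tails, Corollary 4.2 gives schemes with gap $O(L^{-2/3})$, with a constant that does not depend on the distribution.
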